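\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ash}{arsinh}
\allowdisplaybreaks

\title{Maximum Likelihood for the Spatial Autoregressive Neural Network Model with Finite Fisher Information and Arbitrary Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spatial autoregressive model with a neural network component describes spatial dependence and nonlinear covariate effects together. Its maximum likelihood estimator has been studied for queen contiguity on a lattice and for positive, twice differentiable error densities. We treat every density with finite variance and finite Fisher information for location and scale, and every sequence of nonnegative row standardized weight matrices. Column sums are unrestricted, and the covariates need not be stationary. Provided the spatial lag and the regression function are not collinear, the global maximizer of the likelihood is $\sqrt n$-consistent and efficient, and it is asymptotically standard normal after studentization. When some units influence a positive fraction of the sample, the limit before studentization can be a proper mixture of normal laws. The Wilks and Bernstein--von Mises theorems hold under the same conditions. A special case confirms a conjecture of Wang and Andrews on Laplace errors.
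\end{abstract}

\section{Introduction}

Outcomes recorded on a map or on a network usually depend on the outcomes of nearby units. The spatial autoregressive (SAR) model expresses this by using a weighted average of neighboring responses as a regressor. Likelihood estimation of the model goes back to Ord \cite{ord}, and Lee \cite{lee} gave the asymptotic theory of the Gaussian quasi-likelihood. Su and Jin \cite{sujin} and Gupta and Robinson \cite{gr} extended that theory to nonlinear covariate effects.

Gaussian methods lose efficiency when the errors are not normal. Wang and Andrews \cite{wa} therefore maximized the exact non-Gaussian likelihood, in a model whose regression function contains an artificial neural network (the PSAR-ANN model). Their main theorem states that this estimator is asymptotically normal, with the inverse Fisher information as covariance. It assumes queen contiguity on a lattice, stationary ergodic covariates, known error variance and nonsingular limiting information. The error density must be positive and twice continuously differentiable, with polynomially dominated derivative ratios and more than two moments. This excludes the Laplace density, for which they conjectured the same conclusion. The conjecture is repeated in their space-time extension \cite{wa2}.

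Two other lines of work are close to ours. The first concerns the error law in linear SAR models. Robinson \cite{rob} constructed adaptive estimators for units with many neighbors, and Jin and Wang \cite{jw} studied smooth non-Gaussian pseudo-likelihoods. Debarsy, Verardi and Vermandele \cite{dvv1,dvv2} derived one-step estimators from local asymptotic normality. A one-step construction needs only a local expansion, and it does not describe the maximizer of a likelihood that may have cusps, zeros and many local maxima. The second line concerns dominant units, whose columns in the weight matrix have large sums. Pesaran and Yang \cite{py} treated moment estimators, and Lee, Yang and Yu \cite{lyy} treated Gaussian quasi-likelihood and moment estimators with column sums $O(n^\delta)$, $\delta<1$; see also Jiang \emph{et al.} \cite{jwwx}. Li and Lunde \cite{ll} allow hubs in a random network, but their target is the mean response.

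The purpose of this paper is to prove that the exact maximum likelihood estimator satisfies
\[
J_n(\hat\theta_n)^{1/2}\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,I),
\]
for an explicit matrix $J_n$, without second derivatives of the density and without any condition on column sums. The density needs only a finite variance and finite Fisher information. The case $\delta=1$ is included, and there $J_n$ may remain random in the limit. The error scale is estimated, and nonsingularity of the information is deduced from absence of collinearity. As in \cite{wa}, the weights are nonnegative, the number of neurons is fixed and the shape of the density is known. We do not address unknown shapes, which several of the papers above allow.

The general plan of combining tests with continuity of the likelihood ratio is that of Le Cam and of Ibragimov and Has'minskii \cite{ih,ly}. Two steps adapt it to our setting. We dominate the likelihood by one whose scores have bounded moments of every order in all directions except the spatial one, so that an anisotropic Sobolev inequality controls its supremum. We also show, by a spectral argument, that a nonnegative weight matrix cannot disguise a change of the spatial parameter as a change of scale.

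Sections 2 and 3 give the model and its likelihood. Section 4 treats identification, and Section 5 proves consistency and the limit law. Section 6 works out the lattice of \cite{wa} and a star network.

\section{Model Specification}

For responses $Y=(y_1,\dots,y_n)'$ and covariates $X=(x_1,\dots,x_n)'$ of fixed dimension, the model is
\begin{equation}\label{model}
Y=\rho WY+m(\eta)+\sigma\ve,\qquad m(x,\eta)=x'\beta+\sum_{k=1}^h\lambda_kF(x'\gamma_k).
\end{equation}
Here $m(\eta)$ has entries $m_i(\eta)=m(x_i,\eta)$, $F$ is the logistic function, and $\eta$ collects $\beta$, the $\lambda_k$ and the $\gamma_k$. The parameter is $\theta=(\rho,\eta,\sigma)\in\R^d$, with true value $\theta_0$. We partition vectors of $\R^d$ as $u=(u_\rho,u_\eta,u_\sigma)$. All arrays may depend on $n$.

The proofs use only that $m$ and $\dot m=\partial m/\partial\eta$ are continuous in $(x,\eta)$ and that, for $\eta$ in bounded sets,
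\begin{equation}\label{growth}
|m(x,\eta)|+|\dot m(x,\eta)|\le C(1+|x|).
\end{equation}
They therefore also cover the linear SAR model and logistic networks with several layers.

We write $V=WY$, $G(\rho)=W(I-\rho W)^{-1}$ and $a_i=1+|x_i|$. Without an argument, $G$, $m$ and $\dot m$ are evaluated at $\theta_0$, and $\dot m$ is the matrix with rows $\dot m_i'$. The spectral, Frobenius, nuclear and maximum absolute row sum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{Likelihood Function}

We work under the following conditions.

\begin{ass}\label{a1}
$\Theta=\Xi\times[\sigma_-,\sigma_+]$, where $\Xi\subset(-1,1)\times\R^{d-2}$ is compact and $\sigma_->0$. The point $\theta_0$ is interior to $\Theta$.
\end{ass}
\begin{ass}\label{a2}
$W$ is nonrandom, with nonnegative entries, zero diagonal and row sums at most one.
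\end{ass}
\begin{ass}\label{a3}
$X$ is independent of $\ve$, and the variables $|x_i|^2$, $i\le n$, $n\ge1$, are uniformly integrable.
\end{ass}
\begin{ass}\label{a4}
The $\ve_i$ are independent with mean zero, variance one and a known, locally absolutely continuous density $f$ satisfying $\int_{f>0}(1+z^2)f'(z)^2/f(z)\,dz<\infty$.
\end{ass}

Assumption \ref{a2} holds for the row standardized matrix of any graph without loops, directed or not. Assumption \ref{a3} allows bounded fixed designs, as well as identically distributed square integrable covariates with any dependence.

The integral in Assumption \ref{a4} is finite exactly when the Fisher informations for location and scale are finite, and both enter the information matrix below. Finiteness follows from Assumption 9 of \cite{wa}. It also holds for the Laplace density, for densities proportional to $\exp(-|z|^a)$ with $a>1/2$, and for gamma and beta densities with shape parameters above two, all after standardization.

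Put $e_i(\theta)=(y_i-\rho V_i-m_i(\eta))/\sigma$. Given $X$, the log-likelihood is
\[
\LL_n(\theta)=\ln\det(I-\rho W)-n\ln\sigma+\sum_{i=1}^n\ln f(e_i(\theta))\in[-\infty,\infty).
\]
Its exponential is continuous, so it has a measurable maximizer over $\Theta$. Let $\hat\theta_n$ be any such maximizer.

Let $\varphi=-f'/f$, $\psi(z)=z\varphi(z)-1$ and
\[
\II(a,b)=\E\{a\varphi(\ve_1)+b\psi(\ve_1)\}^2 .
\]
Integration by parts gives $\E\varphi(\ve_1)=\E\psi(\ve_1)=0$, so $\II(1,0)\ge1$ by the Cauchy--Schwarz inequality. The form $\II$ is positive definite. Indeed, $\II(a,b)=0$ makes the integrable function $(a+bz)f(z)$ constant, hence zero. Define
\[
\tilde V_i=V_i-\sigma G_{ii}(\rho)e_i(\theta),\qquad
l_i=\sigma^{-1}(\tilde V_i,\dot m_i(\eta)',0)',\qquad
s_i=(G_{ii}(\rho),0,\sigma^{-1})'.
\]
The normalized score $\Delta_n$ and the symmetric matrix $J_n$ are given by
\begin{align}
\Delta_n(\theta)&=n^{-1/2}\sum_i\{l_i\varphi(e_i(\theta))+s_i\psi(e_i(\theta))\},\nonumber\\
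u'J_n(\theta)u&=\frac1n\sum_i\II(u'l_i,u's_i)+\frac{u_\rho^2}{n}\sum_{i\ne j}G_{ij}(\rho)G_{ji}(\rho).\label{J}
\end{align}
We omit the argument $\theta_0$. Under the law $P_\theta$ we have $V=G(\rho)(m(\eta)+\sigma\ve)$, so $l_i$ does not depend on $\ve_i$. Distinct summands of the score are then uncorrelated, except that their $\rho$ coordinates have covariance $G_{ij}G_{ji}$. Thus $\E J_n=\operatorname{Var}\Delta_n$ is the Fisher information per observation.

Fix a compact box $\Theta^+\subset(-1,1)\times\R^{d-2}\times(0,\infty)$ whose interior contains $\Theta$. Let $\bar G=G(\bar\rho)$, where $\bar\rho=\max_{\Theta^+}|\rho|$. Three elementary facts will be used repeatedly.

\begin{itemize}
\item[(F1)] By the Neumann series, on $\Theta^+$ we have $|G_{ij}(\rho)|\le\bar G_{ij}$ and $\|\bar G\|_\infty\le C$, and $G(\rho)$ is Lipschitz for $\|\cdot\|_\infty$. A matrix with $\|M\|_\infty\le C$ has $\|M\|_F\le C\sqrt n$ and $|\tr M|\le Cn$.
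\item[(F2)] Uniform integrability of squares is preserved by linear combinations with coefficients bounded in $\ell^1$. Hence $U_i=a_i+|\ve_i|+|V_i|$ and $(\bar Ga)_i$ have uniformly integrable squares, uniformly under $P_\theta$, $\theta\in\Theta^+$. In particular $\max_iU_i=o_p(\sqrt n)$. On $\Theta^+$, $e_i(\cdot)$ and its gradient are bounded by $CU_i$.
\item[(F3)] If $M$ is nonrandom, $\|M\|_F=o(n)$ and $\sum_i|M_{ii}|=O(n)$, then $\ve'M\ve=\tr M+o_p(n)$. The off-diagonal part has variance at most $2\|M\|_F^2$, and the diagonal part is handled by truncating $\ve_i^2$.
\end{itemize}

Probabilities refer to $P_{\theta_0}$ unless stated otherwise. In proofs we take $\sigma_0=1$, which amounts to dividing $Y$, $m$ and $\sigma$ by $\sigma_0$.

\section{Model Identification}

Our only identification condition is that different values of $(\rho,\eta)$ give different fitted values. Let
\[
\kappa_n=\inf_{(\rho,\eta)\in\Xi\setminus\{(\rho_0,\eta_0)\}}
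\frac{|(\rho-\rho_0)V+m(\eta)-m(\eta_0)|^2}{n\{(\rho-\rho_0)^2+|\eta-\eta_0|^2\}} .
\]
\begin{ass}\label{a5}
$\kappa_n$ is bounded away from zero in probability: $\lim_{\kappa\downarrow0}\limsup_nP(\kappa_n<\kappa)=0$.
\end{ass}

In the linear model, $\kappa_n$ is the smallest eigenvalue of the observable matrix $n^{-1}(WY,X)'(WY,X)$. For a neural network, $\Xi$ must also exclude relabelings of the true neurons, as in \cite[Section 4]{wa}. The assumption is verified for two networks in Section 6. Letting $(\rho,\eta)\to(\rho_0,\eta_0)$ gives its local form
\begin{equation}\label{local}
|u_\rho V+\dot mu_\eta|^2\ge n\kappa_n(u_\rho^2+|u_\eta|^2).
\end{equation}

We first set the dominant units aside. Let $D$ index the $\lfloor\sqrt n\rfloor$ columns of $G$ with the largest Euclidean norms, and let $N$ be its complement. Let $H$ be $G$ with the rows and columns in $D$ replaced by zero. Each column of $H$ has squared norm at most $C\sqrt n$, so
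\[
\|H\|^4\le\max_{j,k}|(H'H)_{jk}|\sum_{j,k}|(H'H)_{jk}|\le Cn^{3/2}.
\]
Let $\mathcal D$ be generated by $X$ and $(\ve_j)_{j\in D}$, and put $\mu=\E(V\mid\mathcal D)$. By (F3) and conditional variances,
\begin{equation}\label{split}
|V-\mu-H\ve|=o_p(\sqrt n),\quad |H\ve|^2=\|H\|_F^2+o_p(n),\quad |b'\ve|+|b'H\ve|=o_p(n)
\end{equation}
for every $\mathcal D$-measurable $b$ with $|b|=O_p(\sqrt n)$. The last two relations also hold for the off-diagonal part $H^o$ of $H$.

To prove Lemma \ref{info} and Theorems \ref{t1} and \ref{t2}, it suffices to prove them along a further subsequence of any given subsequence. We may therefore assume in Sections 4 and 5 that $\|H\|_F^2/n$ converges to some $\varkappa\ge0$.

\begin{lem}\label{spec}
Let Assumptions \ref{a1} and \ref{a2} hold and let $\varkappa>0$. Then
\begin{itemize}
\item[(i)] $\liminf_n n^{-1}\min_{t\in\R}\|H+H'-tI\|_F^2>0$;
\item[(ii)] for $|\rho|<1$, $\rho\ne\rho_0$, $\sigma>0$ and $B=I-(\rho-\rho_0)H$, we have $\liminf_nn^{-1}\|BB'-\sigma^2I\|_*>0$.
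\end{itemize}
\end{lem}

\begin{proof}
Block inversion of $I-\rho_0W$ gives $H=\tilde W(I-\rho_0\tilde W)^{-1}$, where $\tilde W$ vanishes outside $N\times N$ and equals there
\[
W_{NN}+W_{ND}A,\qquad A=\rho_0(I-\rho_0W_{DD})^{-1}W_{DN}.
\]
Since $|\rho_0|W_{DN}\mathbf 1\le(I-|\rho_0|W_{DD})\mathbf 1$, we have $\|A\|_\infty\le1$ and $\|\tilde W\|_\infty\le1$. By telescoping and cyclic permutation, $\tr\tilde W^k-\tr W_{NN}^k$ is a sum of $k$ traces of $D\times D$ matrices with $\|\cdot\|_\infty\le1$. It is therefore $o(n)$. So every limit point $\nu$ of the empirical eigenvalue distributions of $\tilde W$ lives on the closed unit disc, and its moments $\nu_k=\int\tau^kd\nu$ satisfy
\begin{equation}\label{mom}
\nu_1=0,\qquad \nu_k\ge0\quad(k\ge0).
\end{equation}
Let $H_\triangle$ be the strictly upper triangular part of a Schur form of $H$. Suppose that the quantity in (i) or (ii) tends to zero along a subsequence, and pass to a further one with limit $\nu$.

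In case (i), the minimizers $2\tr H/n$ may be assumed to converge to some $t$. The Schur form shows that $\|H_\triangle\|_F^2=o(n)$ and that $\nu$ is carried by
\[
\Gamma=\text{closure of }\{\tau:2\operatorname{Re}[\tau/(1-\rho_0\tau)]=t\}.
\]
In case (ii), $B=b(\tilde W)$ with $b(\tau)=(1-\rho\tau)/(1-\rho_0\tau)$. The singular values of $B$ concentrate at $\sigma$. Their logarithms are uniformly integrable, because $\|B\|_F^2+\|B^{-1}\|_F^2\le Cn$. Computing $|\det B|$ and $\|B\|_F$ from the Schur form gives
\[
\int\ln|b|^2d\nu=\ln\sigma^2,\qquad \int|b|^2d\nu+(\rho-\rho_0)^2\lim n^{-1}\|H_\triangle\|_F^2=\sigma^2 .
\]
By Jensen's inequality, again $\|H_\triangle\|_F^2=o(n)$, and $\nu$ is carried by $\Gamma=\{|b|=\sigma\}$.

In both cases it remains to show that $\nu$ is the point mass at zero, for then $\|H\|_F^2=o(n)$, a contradiction. The curve $\Gamma$ is a vertical line or a circle with real center $a$ and radius $R$. As $\nu_1=0$, a line must be the imaginary axis, and a circle must have $|a|\le R$. The closed disc bounded by the circle contains $1/\rho_0$ in case (i), and one of $1/\rho$, $1/\rho_0$ in case (ii). Hence $|a|+R>1$.

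Let $K$ be the support of $\nu$, $r=\max_K|\tau|$ and $r_0=\limsup\nu_k^{1/k}\le r$. The Cauchy transform $\mathcal C(z)=\int(z-\tau)^{-1}d\nu$ is analytic off $K$ and equals $\sum_k\nu_kz^{-k-1}$ for $|z|>r$. Every nonzero $z\notin\Gamma$ can be joined to infinity by a path of nondecreasing modulus that avoids $K$. If $\Gamma$ is a line or $z$ is outside the circle, take the outward ray. If $z$ is inside, rotate it to the real axis on the side of $a$ and then move outward; this path meets $\Gamma$ only at modulus $|a|+R>1$.

Thus $\mathcal C$ equals the series almost everywhere on $\{|z|>r_0\}$. Since $\bar\partial\mathcal C=\pi\nu$ as distributions, $\nu$ has no mass there, and $r_0=r$. Suppose $r>0$. By \eqref{mom} and Pringsheim's theorem, $z=r$ is a singular point of the series, so $r\in K$. This is impossible for the imaginary axis. For a circle it gives $r=a+R\le1$, hence $a<0$. But then $r$ is the unique point of least modulus on $\Gamma$, so $K=\{r\}$, contradicting $\nu_1=0$. Therefore $r=0$.
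\end{proof}

Let $J_n^0$ be the matrix \eqref{J} at $\theta_0$ with $\II(a,b)$ replaced by its Gaussian value $a^2+2b^2$.

\begin{lem}\label{info}
Under Assumptions \ref{a1}--\ref{a5}, the smallest eigenvalues of $J_n$ and $J_n^0$ are bounded away from zero in probability.
\end{lem}

\begin{proof}
Put $b=u_\rho\mu+\dot mu_\eta$ and $t_i=u_\rho H_{ii}+u_\sigma$. By \eqref{split}, uniformly in $|u|=1$,
\begin{align}
n\,u'J_nu&=\sum_i\II(b_i,t_i)+u_\rho^2\big\{\II(1,0)\|H^o\|_F^2+\tr[(H^o)^2]\big\}+o_p(n),\label{Jexp}\\
|u_\rho V+\dot mu_\eta|^2&=|b|^2+u_\rho^2\|H\|_F^2+o_p(n).\label{Vexp}
\end{align}
The braces are at least $\frac12\|H^o+H^{o\prime}\|_F^2$. Hence \eqref{Jexp} is at least
\[
c\big\{|b|^2+\|u_\rho(H+H')/2+u_\sigma I\|_F^2\big\}-o_p(n).
\]
The squared Frobenius norm here is at least $c(u_\rho^2\|H\|_F^2+nu_\sigma^2)-o(n)$. This is immediate if $\varkappa=0$. If $\varkappa>0$, Lemma \ref{spec}(i) bounds it below by $cnu_\rho^2$, and the triangle inequality then controls $nu_\sigma^2$. Now \eqref{local} and \eqref{Vexp} give $u'J_nu\ge c\min(\kappa_n,1)-o_p(1)$. We used only that $\II$ is positive definite with $\II(1,0)\ge1$, so the proof covers $J_n^0$.
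\end{proof}

Conversely, for $u_\sigma=0$, \eqref{Jexp} and \eqref{Vexp} give $u'J_nu\le Cn^{-1}|u_\rho V+\dot mu_\eta|^2+o_p(1)$. The local form of Assumption \ref{a5} is thus necessary for the information to be nondegenerate.

\section{Asymptotic Results}

\subsection{Preliminary}

The summands of the score are dependent, and the network gives no ordering that makes them martingale differences. We use instead the discrete form of the variance bound for a Skorokhod integral (compare \cite{dh}). Let $\E_i$ denote integration over $\ve_i$ alone.

\begin{lem}\label{var}
(i) For any independent $\ve_1,\dots,\ve_n$ that are independent of $X$, and square integrable $\xi_i=\xi_i(X,\ve)$ with $\E_i\xi_i=0$,
\[
\E\Big(\sum_i\xi_i\Big)^2\le\sum_i\E\xi_i^2+\sum_{i\ne j}\E(\xi_i-\E_j\xi_i)^2 .
\]
(ii) Let Assumptions \ref{a1}--\ref{a4} hold. Uniformly under $P_\theta$, $\theta\in\Theta^+$, the pair $(\Delta_n(\theta),J_n(\theta))$ is $O_p(1)$. Moreover $n^{-1}\sum_ik(\ve_i)A_i=o_p(1)$ whenever $k(\ve_1)$ is integrable and centered and $A_i$ is a product of two given coordinates of $(l_i,s_i)$.
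\end{lem}

\begin{proof}
The $\E_i$ are commuting orthogonal projections, so $\E\xi_i\xi_j=\E[(\xi_i-\E_j\xi_i)(\xi_j-\E_i\xi_j)]$ for $i\ne j$. This gives (i). Tightness follows from (i), (F1) and (F2). For the last claim, clip the two factors of $A_i$ at a high level and approximate $k$ in $L^1$ by a bounded centered function. By (F2) and the independence of $A_i$ and $\ve_i$, the error is uniformly small in $L^1$. Replacing $\ve_j$ by an independent copy $\ve_j^*$ now changes the $i$th term by at most $C|G_{ij}(\rho)||\ve_j-\ve_j^*|$. By (i) the sum has variance $O(n)$.
\end{proof}

Next we replace $f$ by a slightly larger function with a bounded score. Let $p(t)=f(\sinh t)\cosh t$ be the density of $\ash\ve_1$. By Assumption \ref{a4}, $\int p'^2/p<\infty$, so $p'$ is integrable and $p$ vanishes at infinity. For $L>0$ define
\[
p_L(t)=\sup_sp(s)e^{-L|t-s|},\qquad f_L(z)=\frac{p_L(\ash z)}{\sqrt{1+z^2}},\qquad
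\omega(L)=\int_{|p'|>Lp/2}\frac{p'^2}{p}.
\]
Then $f_L\ge f$, $f_L$ decreases in $L$, and $\ln f_L$ is Lipschitz. The function $\omega$ is bounded and tends to zero at infinity. Put $\varphi_L=-f_L'/f_L$. The next proof is a variant of Riesz's rising sun argument.

\begin{lem}\label{env}
Under Assumption \ref{a4}, for $L\ge2$ we have $\sqrt{1+z^2}\,|\varphi_L(z)|\le L+1$ almost everywhere and
\begin{equation}\label{env1}
\int f_L\le1+\frac C{L^2},\qquad \int(1+z^2)\varphi_L^2f_L\le C,\qquad \int|z|(f_L-f)\le\frac CL .
\end{equation}
For all $L>0$,
\begin{equation}\label{env2}
\E\sup\big\{1-f(z)/f_L(z):\ |\ash z-\ash\ve_1|\le1/L\big\}\le C\omega(L)/L^2 .
\end{equation}
\end{lem}

\begin{proof}
The pointwise bound holds because $\ln p_L$ is $L$-Lipschitz. The supremum defining $p_L(t)$ is attained at a point where $p_L=p$. So on a component $(a,b)$ of $O=\{p_L>p\}$,
\[
p_L(t)=\max\{p(a)e^{-L(t-a)},\,p(b)e^{-L(b-t)}\},
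\]
where an infinite endpoint contributes zero. This function first decreases and then increases, lies above $p$, and agrees with $p$ at the endpoints. Its variation is therefore at most that of $p$, and
\[
L\int_a^bp_L\le\int_a^b|p'|\le\int_a^b|p'|1\{|p'|>Lp/2\}+\frac L2\int_a^bp_L .
\]
Summing over components gives $\int_Op_L\le4\omega(L)/L^2$. Off $O$ we have $p_L=p$ and, almost everywhere, $p_L'=p'$. The first two bounds in \eqref{env1} follow.

Differentiating $p(s)e^{-L|t-s|}$ in $s$ shows that
\[
p_L(t)-p(t)\le R_L(t):=\int_{|p'|>Lp}|p'(s)|e^{-L|t-s|}ds .
\]
Hence $\int(p_L-p)\cosh t\,dt\le2(L-1)^{-1}\int|p'|\cosh s\,ds$. The last integral is finite by Cauchy--Schwarz and $\E\ve_1^2=1$, which proves the third bound. Finally, if $|s-t|\le1/L$, then $1-p(s)/p_L(s)\le R_L(s)/p_L(s)\le e^2R_L(t)/p(t)$. Since $\int R_L\le2\omega(L)/L^2$, \eqref{env2} follows.
\end{proof}

We shall have only two moments for the derivative in $\rho$. These suffice, because of the following case of the anisotropic Sobolev embedding \cite{bin}. Set $r_1=3/2$ and $r_2=\dots=r_d=3d$.

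\begin{lem}\label{sob}
There are $C,\alpha>0$ such that every Lipschitz function $\Phi$ on a unit cube of $\R^d$ satisfies
$|\Phi(u)-\Phi(v)|\le C|u-v|^\alpha\sum_j\|\partial_j\Phi\|_{L^{r_j}}$.
\end{lem}

\begin{proof}
Let $s=\sum_j1/r_j<1$ and $b_j=1-s+d/r_j$, so that $\sum_jb_j=d$. Consider a box inside the cube with sides $t^{b_j}$, $t\le1$. Changing one coordinate at a time and applying H\"older's inequality bounds the mean oscillation of $\Phi$ on this box by
\[
\sum_jt^{b_j-d/r_j}\|\partial_j\Phi\|_{L^{r_j}}=t^{1-s}\sum_j\|\partial_j\Phi\|_{L^{r_j}} .
\]
Telescope over nested boxes with parameters $t,t/2,\dots$ that shrink to a point. Every value of $\Phi$ in the box then differs from its mean by at most $C$ times this quantity. Any $u,v$ lie in a common box with $t=|u-v|_\infty^{1/\max_jb_j}$.
\end{proof}

Put $L_i=\sqrt n/a_i$. Let $\bar\LL_n\ge\LL_n$ be the log-likelihood with $f_{L_i}$ in place of $f$ in the $i$th term. For $\theta=\theta_0+u/\sqrt n\in\Theta^+$ define
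\[
\Lambda(u)=\bar\LL_n(\theta)-\LL_n(\theta_0),\qquad S(u)=1+\sum_j|\partial_j\Lambda(u)|^{r_j}.
\]
The function $\Lambda$ is Lipschitz. By Fubini's theorem, the chain rule gives its derivatives for almost every $(u,Y)$. Given $X$, let $\bar P_\theta$ be the law of $Y$ with density proportional to $\exp\bar\LL_n(\theta)$. Under this law the $e_i(\theta)$ are independent, with densities proportional to $f_{L_i}$. Consider the events
\[
\mathcal X_K=\Big\{\max_ia_i\le\tfrac12\sqrt n,\ |a|^2+|\bar Ga|^2\le Kn\Big\},\qquad
\mathcal E=\Big\{\max_i\sup_{\Theta^+}|e_i(\theta)|\le\sqrt n\Big\}.
\]
By (F2), their probabilities are arbitrarily close to one for large $K$ and $n$.

\begin{lem}\label{key}
Let Assumptions \ref{a1}--\ref{a4} hold. On $\mathcal X_K$, for every event $A\subset\mathcal E$ determined by $(X,Y)$, every $t\ge0$ and every $\theta=\theta_0+u/\sqrt n\in\Theta^+$,
\[
\E\big[1_A1\{\Lambda(u)>-t\}S(u)\mid X\big]\le C_K\,e^t\,\bar P_\theta(A)^{1/4}.
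\]
\end{lem}

\begin{proof}
By \eqref{env1}, $\prod_i\int f_{L_i}\le e^{CK}$. So on $\{\Lambda(u)>-t\}$ the true density of $Y$ is at most $e^{t+CK}$ times that of $\bar P_\theta$. By H\"older's inequality it suffices to bound the $\bar P_\theta$-expectation of $1_{\mathcal E}S(u)^{4/3}$.

Write $e_i=e_i(\theta)$, $\bar\varphi_i=\varphi_{L_i}(e_i)$ and $\bar\psi_i=e_i\bar\varphi_i-1$. Under $\bar P_\theta$ the last two variables are centered, by integration by parts. By Lemma \ref{env} they have bounded variances and absolute values at most $2L_i$. We have
\begin{align*}
\partial_{u_\eta}\Lambda&=\frac1{\sigma\sqrt n}\sum_i\bar\varphi_i\dot m_i(\eta),\qquad
\partial_{u_\sigma}\Lambda=\frac1{\sigma\sqrt n}\sum_i\bar\psi_i,\\
\sqrt n\,\partial_{u_\rho}\Lambda&=\sum_iG_{ii}(\rho)\bar\psi_i+\frac1\sigma\sum_i\bar\varphi_i\,(G(\rho)m(\eta))_i+\sum_{i\ne j}G_{ij}(\rho)\bar\varphi_ie_j .
\end{align*}
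By \eqref{growth}, the two derivatives in the first line are sums of independent centered terms bounded by $C$, with total variance at most $C_K$. Rosenthal's inequality bounds their moments of order $4d$.

In the second line, the first two sums have variance at most $C_Kn$. On $\mathcal E$ we may replace $e_j$ in the third sum by $e_j1\{|e_j|\le\sqrt n\}$. By \eqref{env1} this variable has second moment at most $1+C\sqrt n/L_j\le Ca_j$. Lemma \ref{var}(i) then bounds the second moment of the third sum by $C\sum_{i,j}\bar G_{ij}a_j\le C_Kn$. As $\frac43r_1=2$, the proof is complete.
\end{proof}

\subsection{Consistency Results}

We now construct statistics that are large at every wrong parameter value, but are small with overwhelming probability when that value generates the data. They are bounded versions of the linear-quadratic moments used for SAR estimation by Lee \cite{lee07}.

\begin{lem}\label{test}
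Let Assumptions \ref{a1}--\ref{a5} hold and let $\epsilon>0$. There are constants $c,K$, a bounded function $\chi$ with $\E\chi(\ve_1)=0$ and $\E\chi(\ve_1)^2=1$, and a fixed finite number of $X$-measurable matrices $P_j$ and vectors $q_j$ with $\|P_j\|_F^2+|q_j|^2=O_p(n)$, that have the following property. Let $\chi_\theta$ have entries $\chi(e_i(\theta))$, and let $T(\theta)$ have entries
\[
T_j(\theta)=n^{-1}(\chi_\theta'P_j\chi_\theta+q_j'\chi_\theta-\tr P_j).
\]
For large $n$, with probability at least $1-\epsilon$,
\begin{equation}\label{sep}
|T(\theta)|\ge c|\theta-\theta_0|-K/\sqrt n\quad\text{for all $\theta$ in a fixed neighborhood of }\Theta .
\end{equation}
\end{lem}

\begin{proof}
Let $\chi$ be $M\tanh(z/M)$, standardized under $f$, with $M$ to be chosen. Let $T^\infty$ denote the statistics formed with $\chi(z)=z$.

\emph{Points near $\theta_0$.} Use the $d$ statistics
\[
T(\theta)=n^{-1}\big(\chi_\theta'G(m+\chi_\theta)-\tr G,\ \ \chi_\theta'\dot m,\ \ |\chi_\theta|^2-n\big)' .
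\]
For fixed $M$, their conditional variances show that $T(\theta_0)=O_p(n^{-1/2})$. The Jacobian of $e(\theta)$ at $\theta_0$ is $-Z$, where $Z=(V,\dot m,\ve)$. So the row blocks of $-n\,\partial T^\infty(\theta_0)$ are $V'Z+\ve'GZ$, $\dot m'Z$ and $2\ve'Z$. By (F1)--(F3) and Lemma \ref{var}(ii),
\[
-\partial T^\infty(\theta_0)=\frac1n\begin{pmatrix}V'V+\tr G^2&V'\dot m&2\tr G\\ \dot m'V&\dot m'\dot m&0\\ 2\tr G&0&2n\end{pmatrix}+o_p(1)=J_n^0+o_p(1).
\]
The quantity
\[
\sup_{|\theta-\theta_0|\le r}\big\{|\chi(e_i(\theta))-\ve_i|+|\partial_\theta\chi(e_i(\theta))-\partial_\theta e_i(\theta_0)|\big\}
\]
is at most $CU_i$. As $r\to0$ and $M\to\infty$, it tends to zero uniformly on sets where $U_i$ is bounded. By (F2) it tends to zero in $L^2$, uniformly in $i$ and $n$. Since $\sum_{i,j}|G_{ij}|\le Cn$, it follows that
\[
\sup_n\E\sup_{|\theta-\theta_0|\le r}\|\partial T(\theta)-\partial T^\infty(\theta_0)\|\to0 .
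\]
Integrate $\partial T$ along segments and apply Lemma \ref{info}. We obtain $r>0$ such that, for each sufficiently large $M$ and suitable $c,K$, the inequality in \eqref{sep} holds on $|\theta-\theta_0|\le r$ with probability at least $1-\epsilon/2$.

\emph{Other points.} Fix $\theta\in\Theta\setminus\{\theta_0\}$, and put $\delta=\rho-\rho_0$, $B=I-\delta H$ and $b=\delta\mu+m(\eta)-m$. By \eqref{split},
\[
|\sigma e(\theta)-(B\ve-b)|=o_p(\sqrt n).
\]
Let $\Pi$ be the orthogonal projection on the span of $\delta Gm+m(\eta)-m$ and the columns of $G$ indexed by $D$. It is $X$-measurable, $\tr\Pi\le\sqrt n+1$, and $\Pi b=b$. Let $\Sigma=\operatorname{sign}(BB'-\sigma^2I)$, in the sense of spectral calculus. Take $P=\Sigma+2\Pi$ and $q=0$, so that $\|P\|\le3$.

Fact (F3) applies to $B'\Sigma B$, whose Frobenius norm is at most $\|B\|\|B\|_F=o(n)$ and whose nuclear norm is at most $\|B\|_F^2$. The terms bilinear in $b$ and $\ve$ are $o_p(n)$ by \eqref{split}. Also $b'\Sigma b\ge-|b|^2$ and $|\Pi(B\ve-b)|^2\ge|b|^2-2b'B\ve$. Therefore
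\[
\sigma^2\{e(\theta)'Pe(\theta)-\tr P\}\ge\|BB'-\sigma^2I\|_*+|b|^2-o_p(n).
\]
If $\delta\ne0$ and $\varkappa>0$, the first term on the right is at least $c(\theta)n$ by Lemma \ref{spec}(ii). Otherwise $\|B-I\|_F=o(\sqrt n)$, and the right side is at least
\[
n|1-\sigma^2|+n\kappa_n(\delta^2+|\eta-\eta_0|^2)-o_p(n).
\]
In either case the statistic $T^\infty$ built from $P$ is at least $c(\theta)\min(\kappa_n,1)-o_p(1)$ at $\theta$, with $c(\theta)>0$.

On $\Theta^+$, all these statistics have Lipschitz constant at most $Cn^{-1}\sum_iU_i^2$. Restrict to an event of probability at least $1-\epsilon/4$ on which this quantity and $1/\kappa_n$ are bounded by a constant. Apart from probability $o(1)$, each statistic is then bounded below on a nonrandom open ball around its point $\theta$. Finitely many of these balls cover $\{\theta\in\Theta:|\theta-\theta_0|\ge r\}$. Finally, $\|P\|\le3$ and (F2) show that replacing $T^\infty$ by $T$ causes an error whose supremum over $\Theta^+$ tends to zero in $L^1$ as $M\to\infty$, uniformly in $n$. Choose $M$ large and append these statistics to the first $d$.
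\end{proof}

We can now prove consistency, together with a bound on the whole likelihood surface.

\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a5}, for every $\epsilon>0$ there are $c,R>0$ such that for large $n$, with probability at least $1-\epsilon$,
\[
\LL_n(\theta)-\LL_n(\theta_0)\le-c\sqrt n\,|\theta-\theta_0|\quad\text{for all }\theta\in\Theta\text{ with }\sqrt n\,|\theta-\theta_0|\ge R .
\]
In particular, $\sqrt n(\hat\theta_n-\theta_0)=O_p(1)$.
\end{thm}

\begin{proof}
Apply Lemma \ref{test} with $\epsilon/4$. Let $A$ be the event that \eqref{sep}, $\mathcal E$ and $\mathcal X_K$ hold and that $\|P_j\|_F^2+|q_j|^2\le Kn$ for all $j$. After enlarging $K$, we have $P(A)\ge1-\epsilon/2$ for large $n$.

Fix $X$ compatible with $A$. Under $\bar P_\theta$ the entries of $\chi_\theta$ are independent and bounded. By \eqref{env1}, their means $\bar\chi_i$ and variances $v_i$ satisfy
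\[
\sum_i(|\bar\chi_i|+|v_i-1|)\le C\sum_iL_i^{-2}\le C .
\]
With $\xi=\chi_\theta-\bar\chi$, it follows that
\[
nT_j(\theta)=\Big\{\xi'P_j\xi-\sum_i(P_j)_{ii}v_i\Big\}+\{q_j+(P_j+P_j')\bar\chi\}'\xi+O(\sqrt n).
\]
For bounded independent centered variables, the Hanson--Wright inequality \cite{rv} shows that a quadratic form with matrix $P$ deviates from its mean by more than $t\|P\|_F$ with probability at most $Ce^{-ct}$. Hoeffding's inequality handles the linear term. Hence $\bar P_\theta(\sqrt n|T(\theta)|\ge t)\le Ce^{-ct}$. By \eqref{sep} there is $c_1>0$ such that
\[
\bar P_\theta(A)\le Ce^{-8c_1|u|},\qquad\theta=\theta_0+u/\sqrt n,
\]
throughout a fixed neighborhood of $\Theta$.

Let $Q$ be a unit lattice cube that meets $\sqrt n(\Theta-\theta_0)$, at distance $\varrho$ from the origin. For large $n$ every such cube corresponds to a subset of that neighborhood. If $\sup_Q\Lambda\ge-c_1\varrho$, then $\Phi=\min\{(\Lambda+c_1\varrho+1)_+,1\}$ attains the value one on $Q$. Either $\Phi>0$ on all of $Q$, or $\Phi$ has oscillation one. Using $S\ge1$ in the first case and Lemma \ref{sob} in the second, we get
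\[
\int_Q1\{\Lambda(u)>-c_1\varrho-1\}S(u)\,du\ge c .
\]
Markov's inequality and Lemma \ref{key} now give
\[
P\Big(A\cap\Big\{\sup_Q\Lambda\ge-c_1\varrho\Big\}\Big)\le Ce^{c_1\varrho}e^{-2c_1\varrho}.
\]
The sum of these bounds over cubes with $\varrho\ge R-\sqrt d$ is below $\epsilon/2$ for large $R$. Since $\LL_n\le\bar\LL_n$, the theorem follows.
\end{proof}

\subsection{Asymptotic Distribution}

We first expand the likelihood at single points, by Le Cam's square root method \cite[Chapter 7]{vdv}. The base point is allowed to move.

\begin{lem}\label{point}
Let Assumptions \ref{a1}--\ref{a4} hold, let $\theta_n\to\theta_0$ and fix $u$. Under $P_{\theta_n}$,
\[
\LL_n(\theta_n+u/\sqrt n)-\LL_n(\theta_n)=u'\Delta_n(\theta_n)-\tfrac12u'J_n(\theta_n)u+o_p(1).
\]
\end{lem}

\begin{proof}
In this proof $G,\tilde V_i,l_i,s_i$ are evaluated at $\theta_n=(\rho,\eta,\sigma)$. Write $\theta_n+u/\sqrt n=(\rho+\delta,\tilde\eta,\tilde\sigma)$. The residuals at this point are $(1-\alpha_i)\ve_i-\zeta_i$, where
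\begin{equation}\label{shift}
1-\alpha_i=\frac\sigma{\tilde\sigma}(1-\delta G_{ii}),\qquad
\zeta_i=\frac{\delta\tilde V_i+m_i(\tilde\eta)-m_i(\eta)}{\tilde\sigma}.
\end{equation}
The pair $t_i=(\zeta_i,\alpha_i)$ does not depend on $\ve_i$, and the $n|t_i|^2$ are uniformly integrable. We have $\sqrt n\alpha_i=u's_i+O(n^{-1/2})$. Also, $\sqrt n\zeta_i-u'l_i$ is the sum of $O(n^{-1/2})\tilde V_i$ and a function of $X$ that tends to zero in $L^2$ uniformly in $i$. Put $\ell_i=\zeta_i\varphi(\ve_i)+\alpha_i\psi(\ve_i)$ and $\mathcal V=n^{-1}\sum_i\II(u'l_i,u's_i)$. Lemma \ref{var} and uniform integrability give
\begin{equation}\label{ell}
\begin{gathered}
\sum_i\ell_i=u'\Delta_n(\theta_n)+o_p(1),\qquad\max_i|\ell_i|=o_p(1),\\
\sum_i\ell_i^2=\mathcal V+o_p(1),\qquad\sum_i\II(t_i)=\mathcal V+o_p(1).
\end{gathered}
\end{equation}

Let $g=\sqrt f$ and, for $t=(\zeta,\alpha)$ with $|\alpha|\le1/2$, let $g_t(z)=\sqrt{1-\alpha}\,g((1-\alpha)z-\zeta)$. Assumption \ref{a4} gives $g',zg'\in L^2$. So $t\mapsto g_t$ is continuously differentiable in $L^2$, with bounded derivative in $\zeta$. For the remainder $r_t=g_t-g-\frac12(\zeta\varphi+\alpha\psi)g$ this yields
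\[
\|r_t\|_2\le|t|\,\varpi(|t|),\qquad
\|r_t-r_{t^*}\|_2\le|\zeta-\zeta^*|\,\varpi(|t|+|t^*|)\quad\text{for }t^*=(\zeta^*,\alpha),
\]
where $\varpi$ is bounded and $\varpi(0+)=0$. Put $R_i=r_{t_i}(\ve_i)/g(\ve_i)$. Then $\sum_i\E R_i^2\to0$, and
\[
\sum_i\E_iR_i=-\tfrac12\sum_i\|g_{t_i}-g\|_2^2=-\tfrac18\mathcal V+o_p(1).
\]
For $j\ne i$, let $t_i^*$ result from replacing $\ve_j$ by an independent copy $\ve_j^*$. Since $\E|t_i|^2\le C/n$,
\[
\E(R_i-\E_jR_i)^2\le\frac{CG_{ij}^2}n\,\E\big[(\ve_j-\ve_j^*)^2\varpi^2(|t_i|+|t_i^*|)\big]=\frac{G_{ij}^2}n\,o(1)
\]
uniformly in $i,j$. Lemma \ref{var}(i), applied to $R_i-\E_iR_i$, now gives $\sum_iR_i=-\frac18\mathcal V+o_p(1)$.

With $v_i=\frac12\ell_i+R_i=g_{t_i}(\ve_i)/g(\ve_i)-1$, the log-likelihood ratio equals
\[
2\sum_i\ln(1+v_i)+\Big\{\ln\det(I-\delta G)-\sum_i\ln(1-\delta G_{ii})\Big\}.
\]
By \eqref{ell}, $\max_i|v_i|=o_p(1)$ and $\sum_iv_i^2=\frac14\mathcal V+o_p(1)$. So the first term is $u'\Delta_n(\theta_n)-\frac12\mathcal V+o_p(1)$. As $|\tr G^k|\le nC^k$, the braces equal $-\frac12\delta^2\sum_{i\ne j}G_{ij}G_{ji}+O(n^{-1/2})$.
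\end{proof}

A pointwise expansion does not locate the maximizer. The envelope of Section 5.1 makes it uniform. Put $\mathcal Q_n(u)=u'\Delta_n-\frac12u'J_nu$.

\begin{lem}\label{unif}
Under Assumptions \ref{a1}--\ref{a4}, for every $R$,
\[
\sup_{|u|\le R}\big|\LL_n(\theta_0+u/\sqrt n)-\LL_n(\theta_0)-\mathcal Q_n(u)\big|\xrightarrow{p}0 .
\]
\end{lem}

\begin{proof}
We have $|\ash((1-\alpha)z-\zeta)-\ash z|\le|\ln(1-\alpha)|+|\zeta|$. By \eqref{shift}, for $|u|\le R$ and large $n$,
\[
|\ash e_i(\theta_0+u/\sqrt n)-\ash\ve_i|\le d_i:=C_R(a_i+|\tilde V_i|)/\sqrt n ,
\]
where we take $C_R\ge1$. The variable $d_i$ is independent of $\ve_i$, and $f_{L_i}\le f_{1/d_i}$. By \eqref{env2} and (F2),
\[
\E\sum_i\sup_{|u|\le R}\Big\{1-\frac f{f_{L_i}}\big(e_i(\theta_0+u/\sqrt n)\big)\Big\}\le C\sum_i\E[d_i^2\,\omega(1/d_i)]\to0 .
\]
Thus $\bar\LL_n-\LL_n\to0$ in probability, uniformly on bounded sets of $u$. It remains to prove that $\sup_Q|\Lambda-\mathcal Q_n|\to0$ for each unit cube $Q$. Lemma \ref{point} gives this convergence at each point.

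Fix $t>0$. Lemma \ref{key} with $A=\mathcal E$ shows that $\int_Q1\{\Lambda>-t\}S=O_p(1)$. By Lemma \ref{sob}, $\max(\Lambda,-t)$ has H\"older seminorm $O_p(1)$ on $Q$. So does $\max(\mathcal Q_n,-t)$. Pointwise convergence on finite grids therefore implies
\[
\sup_Q|\max(\Lambda,-t)-\max(\mathcal Q_n,-t)|\xrightarrow{p}0 .
\]
For large $t$, the event $\inf_Q\mathcal Q_n>1-t$ has probability arbitrarily close to one, and this removes the truncation.
\end{proof}

We now state the main result.

\begin{thm}\label{t2}
Under Assumptions \ref{a1}--\ref{a5},
\begin{equation}\label{lin}
\sqrt n(\hat\theta_n-\theta_0)=J_n^{-1}\Delta_n+o_p(1).
\end{equation}
The sequence $(\Delta_n,J_n)$ is tight. In every limit point $(\Delta,J)$, the matrix $J$ is almost surely positive definite and $\Delta$ is $\mathcal N(0,J)$ given $J$. Consequently
\begin{equation}\label{stud}
J_n(\hat\theta_n)^{1/2}\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,I_d).
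\end{equation}
If $\sigma_0$ is known, the same holds for the maximizer over $\Xi$, with the $\sigma$ coordinate deleted from $\Delta_n$ and $J_n$.
\end{thm}

\begin{proof}
Let $\hat u=\sqrt n(\hat\theta_n-\theta_0)$ and $u^*=J_n^{-1}\Delta_n$. Both are $O_p(1)$, by Theorem \ref{t1} and Lemmas \ref{info} and \ref{var}. By Lemma \ref{unif} and the definition of $\hat\theta_n$,
\[
\tfrac12(\hat u-u^*)'J_n(\hat u-u^*)=\mathcal Q_n(u^*)-\mathcal Q_n(\hat u)\le o_p(1).
\]
With Lemma \ref{info}, this proves \eqref{lin}.

To identify the limit we use a known argument for locally quadratic experiments (see \cite[Chapter 6]{ly}). Suppose $(\Delta_n,J_n)\to(\Delta,J)$ in law along a subsequence. Lemma \ref{info} shows that $J$ is positive definite. Fix $u$ and let $\theta_n=\theta_0+u/\sqrt n$. Lemma \ref{point}, with base point $\theta_n$ and direction $-u$, shows that $\LL_n(\theta_0)-\LL_n(\theta_n)$ is tight under $P_{\theta_n}$. So $P_{\theta_n}$ is contiguous to $P_{\theta_0}$. By Le Cam's third lemma \cite[Theorem 6.6]{vdv}, for bounded continuous $k$,
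\[
\E_{\theta_n}k(J_n(\theta_0))\to\E\big[k(J)\,e^{u'\Delta-u'Ju/2}\big].
\]
We can compute this limit in another way. Generate the responses under $\theta_n$ and under $\theta_0$ from the same $(X,\ve)$. By (F1) and (F2), corresponding responses differ by $O(n^{-1/2})$ in $L^2$, uniformly in $i$. The same is then true of the statistics $l_i(\theta_0)$, so the two values of $J_n(\theta_0)$ differ by $o_p(1)$. Hence the limit also equals $\E k(J)$. It follows that, almost surely,
\[
\E(e^{u'\Delta}\mid J)=e^{u'Ju/2}\quad\text{for all rational }u .
\]
Thus $\Delta$ is $\mathcal N(0,J)$ given $J$, and $J_n^{-1/2}\Delta_n\to\mathcal N(0,I_d)$ along the full sequence.

By (F1), (F2) and the continuity of $\dot m$, $\sup_n\E\sup_{|\theta-\theta_0|\le r}\|J_n(\theta)-J_n\|\to0$ as $r\to0$. So $J_n(\hat\theta_n)-J_n=o_p(1)$, and \eqref{stud} follows. For known $\sigma_0$, restrict Theorem \ref{t1} and Lemma \ref{unif} to $u_\sigma=0$.
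\end{proof}

Along any subsequence on which $J_n$ converges in law, the model is therefore locally asymptotically mixed normal. Representation \eqref{lin} says that $\hat\theta_n$ attains the bound in the convolution theorem for such models \cite{jeg}; it is efficient in this sense. Since we control the whole likelihood, the usual likelihood ratio and Bayesian procedures are justified as well.

\begin{cor}
Let Assumptions \ref{a1}--\ref{a5} hold.
\begin{itemize}
\item[(i)] If $\mathcal A$ is an affine subspace of codimension $r$ containing $\theta_0$, then $2(\max_\Theta\LL_n-\max_{\Theta\cap\mathcal A}\LL_n)\xrightarrow{d}\chi_r^2$.
\item[(ii)] For a bounded prior density on $\Theta$ that is continuous and positive at $\theta_0$, the total variation distance between the posterior and $\mathcal N(\hat\theta_n,(nJ_n(\hat\theta_n))^{-1})$ tends to zero in probability.
\end{itemize}
\end{cor}

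\begin{proof}
By Theorem \ref{t1} and Lemma \ref{unif}, the statistic in (i) equals $|\Pi_nJ_n^{-1/2}\Delta_n|^2+o_p(1)$, where $\Pi_n$ is an orthogonal projection of rank $r$ that depends continuously on $J_n$. In any limit, $J^{-1/2}\Delta$ is standard normal and independent of $J$, which proves (i).

For (ii), multiply the likelihood ratio by the prior density, normalized to equal one at $\theta_0$. As a function of $u$, this product differs from $\exp\mathcal Q_n(u)$ by $o_p(1)$ in $L^1(\R^d)$: use Lemma \ref{unif} on balls, and Theorem \ref{t1} and Lemma \ref{info} outside them. The integral of $\exp\mathcal Q_n$ is bounded away from zero in probability. Normalize and apply Theorem \ref{t2}.
\end{proof}

\section{Examples}

\subsection{The Lattice}

We first return to the setting of \cite{wa}.

\begin{cor}\label{lat}
Let $W$ be the row standardized queen matrix of an $n_1\times n_2$ lattice, with $n_1,n_2\to\infty$. Let the covariates form a stationary ergodic field, independent of $\ve$, with $\E|x|^2<\infty$. Suppose that Assumptions \ref{a1} and \ref{a4} hold, that $\E\{m(x,\eta)-m(x,\eta_0)\}^2>0$ for every $\eta\ne\eta_0$ occurring in $\Xi$, and that $\E\,\dot m(x,\eta_0)\dot m(x,\eta_0)'$ is nonsingular. Then $J=\lim\operatorname{Var}\Delta_n$ exists and is positive definite, and
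\[
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,J^{-1}).
\]
The same holds, with the $\sigma$ coordinate deleted, when $\sigma_0$ is known.
\end{cor}

\begin{proof}
All degrees lie between 3 and 8, so $\|W^k\|\le\sqrt{8/3}$ for all $k$. Hence $\|G\|\le C$ and $\|G\|_F\ge\|W\|_F/\|I-\rho_0W\|\ge c\sqrt n$.

Write $m(\eta)-m=M(\eta)(\eta-\eta_0)$, where $M(\eta)=\int_0^1\dot m(\eta_0+t(\eta-\eta_0))\,dt$. The ergodic theorem gives $n^{-1}M(\eta)'M(\eta)$ a nonrandom limit, and $n^{-1}M(\eta)'G\ve\to0$ by its conditional variance. Both limits hold uniformly in $\eta$, in probability, by \eqref{growth} and the continuity of $\dot m$. Use nonsingularity near $\eta_0$, and identification and compactness elsewhere. With probability tending to one, $|m(\eta)-m|^2\ge cn|\eta-\eta_0|^2$ for all $\eta$ occurring in $\Xi$. Thus, uniformly in $\delta$, $\eta$ and $t\in[0,1]$,
\begin{align*}
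|\delta V+m(\eta)-m|^2&=|\delta Gm+m(\eta)-m|^2+\delta^2\|G\|_F^2+o_p(n)(\delta^2+|\eta-\eta_0|^2)\\
&\ge t\big(\tfrac12cn|\eta-\eta_0|^2-\delta^2|Gm|^2\big)+cn\delta^2-o_p(n)(\delta^2+|\eta-\eta_0|^2).
\end{align*}
Taking $t=\min\{1,cn/(2|Gm|^2)\}$ verifies Assumption \ref{a5}.

At sites whose distance from the boundary exceeds $k$, the Neumann series shows that $(l_i,s_i)$ differs from its counterpart on $\mathbb Z^2$ by $O(\bar\rho^{\,k})$ in $L^2$. The joint field of covariates and errors is ergodic, since the errors are i.i.d. and independent of the covariates. The ergodic theorem now gives convergence of $J_n$ in $L^1$ to a nonrandom $J$. So $J=\lim\E J_n=\lim\operatorname{Var}\Delta_n$, and Theorem \ref{t2} applies.
\end{proof}

The identification hypothesis here is what Lemma 1 of \cite{wa} asserts for the network. The matrix $\E\,\dot m\dot m'$ is proportional to a principal block of the matrix assumed nonsingular in their Assumption 11. With $\sigma_0=1$ known, Corollary \ref{lat} therefore recovers their Theorem 2 and extends it to every density satisfying Assumption \ref{a4}. For Laplace errors, $\II(a,b)=2a^2+b^2$, and we obtain the conclusion they conjectured.

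\subsection{A Star Network}

Let unit 1 be the only neighbor of every other unit, and let it give weight $1/(n-1)$ to each of them. The first column of $W$ then sums to $n-1$. Let Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold with i.i.d. covariates, and suppose that $\operatorname{Var}\{m(x,\eta)-m(x,\eta_0)\}\ge c|\eta-\eta_0|^2$. Solving \eqref{model} gives $V_i=y_1$ for $i\ge2$, and
\[
y_1\xrightarrow{p}\xi=\frac{m(x_1,\eta_0)+\sigma_0\ve_1+\rho_0\E m(x,\eta_0)}{1-\rho_0^2}.
\]
The variable $\xi$ has a density, so it is almost surely nonzero.

Let $b_i=m_i(\eta)-m_i(\eta_0)$, with mean $\bar b$ over $i\ge2$. The average of $(\delta y_1+b_i)^2$ is $(\delta y_1+\bar b)^2$ plus the sample variance of the $b_i$. As in Section 6.1, this variance is at least $(c-o_p(1))|\eta-\eta_0|^2$ uniformly in $\eta$, and $|\bar b|\le O_p(1)|\eta-\eta_0|$. Assumption \ref{a5} follows.

Here $G=(W+\rho_0W^2)/(1-\rho_0^2)$, so $G_{ii}=O(1/n)$ for $i\ge2$ and $\sum_{i\ne j}G_{ij}G_{ji}=O(1)$. Hence
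\[
J_n\xrightarrow{p}\operatorname{diag}(\xi,1,\dots,1)\,J_*\operatorname{diag}(\xi,1,\dots,1)
\]
for a nonrandom matrix $J_*$, which is positive definite by Lemma \ref{info}. Theorem \ref{t2} gives
\[
\sqrt n(\hat\rho_n-\rho_0)\xrightarrow{d}\sqrt{(J_*^{-1})_{11}}\;\frac{Z}{|\xi|},
\]
with $Z$ standard normal and independent of $\xi$. This limit is not normal. A normal limit with a fixed covariance is therefore false for general networks, and the random normalization in \eqref{stud} is needed. Confidence regions based on \eqref{stud} or on the likelihood ratio are asymptotically valid on both the lattice and the star.

\end{document}
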